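# The optimal mesh independent convergence curve of the CG method and the end of its linear phase

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a symmetric positive definite matrix, or a bounded self-adjoint coercive operator. Let $E_k$ be the worst relative energy norm error after $k$ conjugate gradient steps in exact arithmetic, taken over the Galerkin discretizations of $A$ on arbitrary finite dimensional subspaces and over all initial vectors. We determine this curve exactly, with no assumption on the distribution of the eigenvalues: $E_k=1/\cosh U(k)$, where $U$ is the value function of an explicit convex problem for logarithmic potentials. It follows that the factors $E_{k+1}/E_k$ never increase. A closed formula gives the last step at which $E_k$ equals the classical Chebyshev bound. Finally, a scalar recursion gives the number of steps needed to reach any tolerance $\varepsilon\le1/2$, up to absolute constant factors. The results are applied to some typical distributions of eigenvalues.

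## 1 Introduction

Consider a linear system with a symmetric positive definite (spd) matrix $A$. In exact arithmetic, the errors $e_k$ of the conjugate gradient (CG) method satisfy

$$\max_{e_0\ne0}\frac{\|e_k\|_A}{\|e_0\|_A}=\min_{P\in\pi_k^1}\ \max_{\lambda\in S(A)}|P(\lambda)|. \tag{1}$$

Here $S(A)$ is the spectrum, and $\pi_k^1$ consists of the polynomials of degree at most $k$ with $P(0)=1$, see [12]. Replacing $S(A)$ by an interval gives the Chebyshev bound, which has a linear rate. The iteration often becomes faster after some time, and one then speaks of a superlinear phase.

Axelsson and Karátson [3] asked when this phase is reached. They used two tools: a splitting of the spectrum into small, intermediate and large eigenvalues, combined with the K-condition number, and polynomials that vanish at selected eigenvalues. They bounded the step at which a superlinear upper bound falls below the linear one. Their bound is independent of the order $n$ for clustering eigenvalues and, under an integral condition, proportional to $n$ for evenly spread ones. Their experiments showed a transition after about $\sqrt n$ steps for the Poisson equation, and repeated superlinear phases for an anisotropic equation. The crossing of two upper bounds depends on the bounds chosen, so one would like to answer the question for the best possible bound.

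In applications the eigenvalues of the discrete problem are seldom known. One has lower bounds for the smallest ones and upper bounds for the largest ones, inherited from the underlying operator by the minimax principle. This is how mesh independent estimates arise, see [2]. We study the best estimate that such information permits. It equals the worst error $E_k$ over all Galerkin discretizations of the operator.

Several upper bounds are available. The three-set splitting is developed in [4, 13], and compact perturbations of the identity are treated in [1, 2, 17]. Spectra contained in several intervals are considered in [14, 16]. The closest earlier results come from potential theory. Beckermann and Kuijlaars [6] use Rakhmanov's constrained equilibrium problem [15] to bound the $k$th root of (1) asymptotically, for $k$ proportional to $n$ and spectra with a limit distribution. The logarithm of their error bound is concave in $k$. Beckermann and Helart [5] give inequalities for a single matrix. These are sharp, up to a universal factor, among polynomials that vanish at prescribed small eigenvalues and are measured on an interval. Lower bounds valid for all matrix-vector algorithms are proved in [7] for classes described by a condition number and a number of large outliers. To our knowledge, neither the optimal curve nor the order of the optimal iteration number was known for general eigenvalue bounds.

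We prove three results, valid for every spd matrix and every bounded self-adjoint coercive operator.

- Theorem 3.1 gives an exact formula for $E_k$ at every finite $k$. It implies that $E_k$ is log-concave, so the optimal curve never loses the speed it has gained.
- Theorem 4.1 gives in closed form the last step at which the Chebyshev bound is optimal.
- Theorem 5.1 gives the optimal iteration number for every tolerance $\varepsilon\le 1/2$, up to absolute constants, by a one-line recursion. The classical outlier estimates can exceed this number by an unbounded factor (Example 4).

The upper bounds hold for each individual discretization. Optimality refers to the family of all Galerkin subspaces, and a particular matrix or sequence of meshes may converge faster.

## 2 Basic notions and the problem

Let $H$ be a real Hilbert space of dimension $n$, where $2\le n\le\infty$. Let $A$ be a bounded, self-adjoint and coercive operator on $H$ that is not a multiple of the identity. For a finite dimensional subspace $V\subset H$, the Galerkin operator $A_V:V\to V$ is defined by $\langle A_Vx,y\rangle=\langle Ax,y\rangle$ for $x,y\in V$. Preconditioning is included by taking the energy inner product of the preconditioner as the inner product of $H$.

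Let $e_k$ denote the CG errors for a system with the operator $A_V$. Our problem is to find

$$E_k:=\sup_V\ \max_{0\neq e_0\in V}\frac{\|e_k\|_A}{\|e_0\|_A},\qquad N(\varepsilon):=\min\{k:\ E_k\le\varepsilon\}.$$

The data are the minimax values

$$a_j:=\inf_{\dim V=j}\lambda_{\max}(A_V),\qquad b_j:=\sup_{\dim V=j}\lambda_{\min}(A_V),$$

defined for integers $1\le j\le n$. For a matrix they are the $j$th smallest and the $j$th largest eigenvalue, counted with multiplicity. The sequence $a_j$ is nondecreasing and $b_j$ is nonincreasing. Any subspace of dimension $i+j-1$ shows that

$$a_i\le b_j\qquad\text{if } i+j\le n+1. \tag{2}$$

Put $m=a_1$ and $M=b_1$. With $T_k$ the Chebyshev polynomial, the *linear estimate* is

$$E_k\le \frac1{T_k\big(\frac{M+m}{M-m}\big)}=\frac1{\cosh k\gamma},\qquad \gamma:=\ln\frac{\sqrt M+\sqrt m}{\sqrt M-\sqrt m}. \tag{3}$$

For nodes $0<\theta_0<\dots<\theta_k$ let

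$$\ell_j:=\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j},\qquad \Lambda(\theta):=\sum_{j=0}^k|\ell_j|.$$

The sign of $\ell_j$ is $(-1)^j$, and Lagrange interpolation gives

$$P(0)=\sum_{j=0}^k\ell_jP(\theta_j)\qquad(\deg P\le k). \tag{4}$$

We call the nodes *admissible* if $k<n$ and

$$a_{j+1}\le\theta_j\le b_{k+1-j}\qquad(j=0,\dots,k). \tag{5}$$

We use two classical results.

- *Greenbaum [12].* The value in (1) is the maximum of $1/\Lambda(\theta)$ over all choices of $k+1$ distinct eigenvalues. It is zero if there are at most $k$ distinct eigenvalues.
- *Fan and Pall [10].* If $n<\infty$, every admissible set of nodes is the spectrum of $A_V$ for some $V$ of dimension $k+1$.

**Lemma 2.1** *$E_k$ is the maximum of $1/\Lambda(\theta)$ over the admissible nodes $\theta_0<\dots<\theta_k$. It is zero if there are none.*

Proof. Any $k+1$ distinct eigenvalues of $A_V$ are admissible. To see this, insert spans of the corresponding eigenvectors into the definitions of $a_j$ and $b_j$. Greenbaum's result then gives the upper bound. For $n<\infty$ the converse follows from the result of Fan and Pall.

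Let $n=\infty$, let $\theta$ be admissible and let $\eta>0$. A sum of nearly optimal subspaces gives a finite dimensional $V'$ for which the first $k+1$ values $a_j,b_j$ of $A_{V'}$ are within $\eta$ of those of $A$. The intervals (5) for $A_{V'}$ are nonempty by (2). Move each $\theta_j$ to the nearest point of its new interval. The displacement is at most $\eta$, so for small $\eta$ the nodes remain strictly ordered. Apply the finite dimensional case to $A_{V'}$ and let $\eta\to0$.

The maximum exists because $1/\Lambda$ extends continuously by zero to coinciding nodes in $[m,M]$. ∎

The first part of this proof shows that $E_k$ bounds the CG error for every spd matrix of order at most $n$ whose $j$th smallest eigenvalue is at least $a_j$ and whose $j$th largest is at most $b_j$, for all $j$. Thus $E_k$ is also the best estimate obtainable from these eigenvalue bounds.

## 3 An exact formula via distributed zeros

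An annihilating polynomial is a product of factors $1-x/\lambda$. We now allow the zeros $\lambda$ to be distributed according to a measure. For a finite positive measure $\mu$ with compact support in $(0,\infty)$, put

$$\Phi(\mu):=\sup_{x\in\mathbf R}\int\ln\frac1{|1-x/\lambda|}\,d\mu(\lambda)\ \in[0,\infty].$$

If $\Phi(\mu)<\infty$, then $\mu$ has no atoms. Introduce the counting functions

$$n_-(x):=\#\{j:\ a_j<x\},\qquad n_+(x):=\#\{j:\ b_j>x\},$$

which may be infinite. For real $t\ge0$, let $\mathcal M_t$ be the set of positive measures of mass $t$ on $[m,M]$ such that

$$\mu((0,x))\le n_-(x),\qquad \mu((x,\infty))\le n_+(x)\qquad(x>0). \tag{6}$$

With the convention $\inf\emptyset=\infty$, define

$$U(t):=\inf_{\mu\in\mathcal M_t}\Phi(\mu). \tag{7}$$

### 3.1 From nodes to measures and back

The first lemma uses the standard description of the equilibrium measure of a polynomial preimage of an interval, see [11].

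**Lemma 3.1** *Let $0<\theta_0<\dots<\theta_k$ with $k\ge1$. There is a measure $\mu$ of mass $k$ that gives mass one to each interval $(\theta_{j-1},\theta_j)$ and satisfies $\cosh\Phi(\mu)=\Lambda(\theta)$.*

Proof. Let $Q$ be the polynomial of degree $k$ with $Q(\theta_j)=(-1)^j$. By (4), $Q(0)=\Lambda:=\Lambda(\theta)>1$. For $0<\varphi<\pi$, the polynomial $Q-\cos\varphi$ has a zero $\lambda_j(\varphi)$ in each $(\theta_{j-1},\theta_j)$. Hence

$$Q(x)-\cos\varphi=(\Lambda-\cos\varphi)\prod_{j=1}^k\Big(1-\frac{x}{\lambda_j(\varphi)}\Big).$$

Let $\mu$ be the average over $\varphi\in(0,\pi)$ of the counting measure of these zeros. The function

$$G(y):=\frac1\pi\int_0^\pi\ln|2y-2\cos\varphi|\,d\varphi$$

vanishes on $[-1,1]$ and equals $\operatorname{arcosh}|y|$ for other real $y$. Averaging logarithms gives

$$\int\ln\frac1{|1-x/\lambda|}\,d\mu(\lambda)=G(\Lambda)-G(Q(x)).$$

The maximum of the right side is $\operatorname{arcosh}\Lambda$. ∎

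The next lemma is the main step. It shows that an arbitrary measure can be replaced by its integer quantiles without any loss. Taking the hyperbolic cosine of a complex potential is a device from the theory of comb mappings, see [8]. Here the resulting function need not be a polynomial, but its jump across the real axis has a favourable sign.

**Lemma 3.2** *Let $\mu$ have integer mass $k\ge1$ and $\Phi(\mu)<\infty$. Let $0<\theta_0<\dots<\theta_k$ satisfy $\mu((0,\theta_j])=j$. Then $\Lambda(\theta)\le\cosh\Phi(\mu)$.*

Proof. The measure $\mu$ is carried by $[\theta_0,\theta_k]$, and $F(x):=\mu((0,x])$ is continuous. On $\mathbf C\setminus[\theta_0,\infty)$ define, with the principal logarithm,

$$h(z):=\Phi(\mu)+\int\operatorname{Log}\Big(1-\frac z\lambda\Big)d\mu(\lambda),\qquad \Omega(z):=\prod_{j=0}^k\Big(1-\frac z{\theta_j}\Big),\qquad f:=\frac{\cosh h}{\Omega}.$$

The function $u(z):=\Phi(\mu)+\int\ln|1-z/\lambda|\,d\mu(\lambda)$ is nonnegative on $\mathbf R$ by the definition of $\Phi$. It is nonnegative on $\mathbf C$ because $|1-z/\lambda|\ge|1-\operatorname{Re}z/\lambda|$. Since $\operatorname{Re}h=u$, we get

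$$|\cosh h(z)|\le e^{u(z)}\le e^{\Phi(\mu)}(1+|z|/\theta_0)^k.$$

Thus $f$ is bounded away from the nodes, and $f(z)=O(1/|z|)$ at infinity. Also $f(\bar z)=\overline{f(z)}$.

For real $x\ge\theta_0$, monotone convergence gives $u(x+iy)\to u(x)$ as $y\downarrow0$. As $\mu$ has no atoms, dominated convergence gives $\operatorname{Im}h(z)\to-\pi F(x)$ when $z\to x$ in the upper half-plane. In the lower half-plane the limit is $\pi F(x)$. Away from the nodes we obtain

$$\operatorname{Im}f(x+i0)=-\frac{\sinh u(x)\,\sin\pi F(x)}{\Omega(x)}\ \ge0. \tag{8}$$

Indeed, on $(\theta_j,\theta_{j+1})$ we have $j\le F\le j+1$, while $\Omega$ has the sign $(-1)^{j+1}$. For $x>\theta_k$ the sine vanishes.

Remove discs of a small radius $r$ around the nodes from the slit plane, and apply Cauchy's formula at the origin. Bounded convergence allows the contour to be moved onto the two sides of the slit. This yields

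$$f(0)=\frac1\pi\int_{\Gamma_r}\frac{\operatorname{Im}f(x+i0)}x\,dx+\sum_{j=0}^k\frac1{2\pi}\int_0^{2\pi}\frac{(\theta_j-z)f(z)}z\bigg|_{z=\theta_j+re^{i\varphi}}d\varphi,$$

where $\Gamma_r$ is the part of $[\theta_0,\infty)$ outside the discs. The first term is nonnegative by (8).

On the $j$th circle, as $r\to0$, we have uniformly

$$\frac{\theta_j-z}{z\,\Omega(z)}\to\ell_j,\qquad \cos\operatorname{Im}h(z)\to(-1)^j.$$

The function $\cosh h$ is bounded there, and its real part is $\cosh u\,\cos\operatorname{Im}h$ with $\cosh u\ge1$. So the real part of the $j$th integrand is at least $|\ell_j|-o(1)$. Letting $r\to0$ gives $\cosh\Phi(\mu)=f(0)\ge\sum_j|\ell_j|$. ∎

### 3.2 The optimal curve

**Theorem 3.1** *For every integer $k\ge0$,*

$$E_k=\frac1{\cosh U(k)}, \tag{9}$$

*where $1/\cosh\infty=0$. The function $U$ is convex and nondecreasing, with $U(0)=0$. Consequently*

$$E_k^2\ge E_{k-1}E_{k+1}\qquad(k\ge1). \tag{10}$$

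Proof. The case $k=0$ is trivial, so let $k\ge1$.

Let $\theta$ be admissible, and take $\mu$ from Lemma 3.1. By (5),

$$\mu((0,x))\le\#\{j:\theta_j<x\}\le n_-(x),\qquad \mu((x,\infty))\le\#\{j:\theta_j>x\}\le n_+(x).$$

Hence $\mu\in\mathcal M_k$ and $\cosh U(k)\le\Lambda(\theta)$. Lemma 2.1 gives $E_k\le1/\cosh U(k)$.

Conversely, let $\mu\in\mathcal M_k$ with $\Phi(\mu)<\infty$, and let $F$ be its continuous distribution function. If $n$ is finite, then $k=\mu((m,\infty))\le n_+(m)<n$. For $j=0,\dots,k$, the constraints (6) give

$$F(a_{j+1})\le j\le F(b_{k+1-j}),$$

and $a_{j+1}\le b_{k+1-j}$ by (2). So there is a point $\theta_j\in[a_{j+1},b_{k+1-j}]$ with $F(\theta_j)=j$. These nodes are strictly increasing and admissible. Lemmas 2.1 and 3.2 give $E_k\ge1/\cosh\Phi(\mu)$, which proves (9).

The constraints (6) are convex, the mass is linear in $\mu$, and $\Phi$ is a supremum of linear functionals. Therefore $U$ is convex. Since $U\ge0=U(0)$, it is nondecreasing. Finally, $\ln\cosh$ is convex and increasing on $[0,\infty)$, so $\ln\cosh U$ is convex. This gives (10). ∎

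Every measure in $\mathcal M_k$ provides a lower bound for $E_k$. The dual form of (7) provides upper bounds, with one scalar minimization for each iteration step.

**Corollary 3.1** *For $1\le k<n$,*

$$U(k)=\sup_\nu\ \sum_{j=1}^k\ \min_{a_j\le\lambda\le b_{k+1-j}}\int\ln\frac1{|1-x/\lambda|}\,d\nu(x),$$

*where $\nu$ runs over the probability measures on $\mathbf R$ with bounded density and compact support.*

Proof. Cut a measure from left to right into pieces of mass one, splitting atoms if necessary. This shows that $\mathcal M_k$ consists exactly of the sums $\mu_1+\dots+\mu_k$ in which $\mu_j$ is a probability measure on $[a_j,b_{k+1-j}]$. In particular $\mathcal M_k$ is convex and weakly compact.

Let $I(\mu,\nu):=-\iint\ln|1-x/\lambda|\,d\mu(\lambda)\,d\nu(x)$. The integral defining $\Phi$ is lower semicontinuous in $x$, so $\Phi(\mu)=\sup_\nu I(\mu,\nu)$. The function $I$ is affine in each variable and weakly continuous in $\mu$. For such a function on two convex sets, the first of them compact, the minimax theorem [9] gives $\min_\mu\sup_\nu I=\sup_\nu\min_\mu I$. The inner minimum on the right is the stated sum. ∎

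**Remark 3.1** Property (10) fails for the worst-case curve (1) of a single matrix. For the spectrum $\{1,1+\eta,2,2+\eta\}$ with small $\eta$, the values at $k=1,2,3$ have the orders $1,\eta,\eta$. Alternating fast and slow phases, like those observed in [3], can thus occur for individual matrices. By (10) they never occur in the optimal mesh independent curve.

## 4 The end of the linear phase

For $1\le j<n$ put

$$\delta_j:=\frac{\max\{a_{j+1}-m,\ M-b_{j+1}\}}{M-m}\in[0,1],$$

and define

$$k^*:=\inf_{1\le j<n}\ \frac{\pi j}{2\arcsin\sqrt{\delta_j}}\ \in[1,\infty]. \tag{11}$$

A term with $\delta_j=0$ is read as infinite.

**Theorem 4.1** *Let $k\ge1$ be an integer. If $k\le k^*$, then $E_k=1/\cosh k\gamma$. If $k>k^*$, then $E_k<1/\cosh k\gamma$ and, provided that $E_{k-1}>0$,*

$$\frac{U(k)}k>\frac{U(k-1)}{k-1}. \tag{12}$$

Proof. Let $C(x):=T_k\big(\frac{M+m-2x}{M-m}\big)$. For any $k+1$ nodes in $[m,M]$, formula (4) gives

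$$\cosh k\gamma=C(0)=\sum_j\ell_jC(\theta_j)\le\Lambda(\theta).$$

Equality holds exactly when $C(\theta_j)=(-1)^j$ for all $j$, that is, when

$$\theta_j=m+(M-m)\sin^2\frac{\pi j}{2k}\qquad(j=0,\dots,k).$$

By Lemma 2.1, equality holds in (3) if and only if these nodes are admissible.

The nodes are symmetric about the midpoint of $[m,M]$. So admissibility means that $k<n$ and

$$\arcsin\sqrt{\delta_j}\le\frac{\pi j}{2k} \tag{13}$$

for $1\le j\le k$. For $j>k$, inequality (13) is automatic. If $n$ is finite, then $\delta_{n-1}=1$, and (13) for $j=n-1$ is the condition $k<n$. Admissibility is therefore equivalent to (13) for all $1\le j<n$, that is, to $k\le k^*$.

In particular $U(1)=\gamma$. Now let $k>k^*$ and $U(k-1)<\infty$. Convexity and $U(0)=0$ give (12) with $\ge$ in place of $>$. Equality would make $U$ linear on $[0,k]$. Then $U(k)=k\gamma$, contrary to the first part. ∎

Thus the rate $U(k)/k$ is exactly constant up to $k^*$ and strictly increasing afterwards, until the iteration terminates. The gain just after $k^*$ may be small. The next section determines the order of the iteration number at all tolerances up to $1/2$.

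## 5 Iteration numbers via a repeated splitting of the spectrum

Let $0<\varepsilon\le1/2$ and $L:=\ln(1/\varepsilon)$. For the powers of two not exceeding $n$, define

$$w_1:=\varepsilon a_1,\qquad w_{2k}:=\max\big\{4w_k,\ \sqrt{a_kw_k}\big\}, \tag{14}$$

and let

$$\sigma:=\min\{k\in\{1,2,4,\dots\}:\ w_k\ge b_k-a_k\}. \tag{15}$$

This number exists. If $n=\infty$, then $w_k\to\infty$. If $n<\infty$, then the largest power of two $k\le n$ has $b_k\le a_k$.

One may think of $w_k$ as the length of the intermediate interval that can be handled in a number of steps of order $k$. Doubling the number of steps either multiplies this length by four, as for Chebyshev polynomials, or moves it halfway to $a_k$ on a logarithmic scale, by annihilating small outliers.

**Theorem 5.1** *For every operator $A$ as in Section 2 and every $0<\varepsilon\le1/2$,*

$$\frac{\sigma}{512}\le N(\varepsilon)\le33\,\sigma .$$

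The constants have not been optimized. The recursion can switch between its two branches arbitrarily often, so both parts of the proof must avoid losing a constant factor at each switch.

### 5.1 The upper estimate

**Lemma 5.1** *Let $0<\theta_0<\dots<\theta_k$ satisfy $\Lambda(\theta)<1/\varepsilon$, and put $g_p:=(\varepsilon\theta_0\cdots\theta_{p-1})^{1/p}$. For positive integers $p$ and $d$,*

$$\theta_{pd}>d^2g_p\quad\text{if } pd\le k,\qquad\qquad \theta_{2p}-\theta_p>g_p\quad\text{if } 2p\le k. \tag{16}$$

Proof. Deleting the nodes above $\theta_r$ multiplies each remaining $\ell_j$ by $\prod_{i>r}(1-\theta_j/\theta_i)\in(0,1]$. So each initial segment $\theta_0,\dots,\theta_r$ also has $\Lambda<1/\varepsilon$. By (4), no polynomial in $\pi^1_r$ is bounded by $\varepsilon$ in modulus on that segment.

For a polynomial $Z$ with $Z(0)=1$, consider

$$P(x):=Z(x)^p\prod_{j<p}\Big(1-\frac x{\theta_j}\Big).$$

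It vanishes at the first $p$ nodes, and

$$|P(x)|\le\varepsilon\Big(\frac{x|Z(x)|}{g_p}\Big)^p\qquad(x\ge\theta_p).$$

First take $\beta=\theta_{pd}$ and the Fejér polynomial

$$Z(x)=\frac{\beta\,\big(1-T_d(1-2x/\beta)\big)}{2d^2x}.$$

Then $P\in\pi^1_{pd}$, and $0\le xZ(x)\le\beta/d^2$ on $[0,\beta]$. Hence $\beta/d^2>g_p$.

Next take $\beta=\theta_{2p}$ and $Z(x)=1-x/\beta$. Then $P\in\pi_{2p}^1$, and $0\le xZ(x)\le\beta-\theta_p$ on $[\theta_p,\beta]$. Hence $\beta-\theta_p>g_p$. ∎

*Proof of the upper bound in Theorem 5.1.* Suppose that $E_k>\varepsilon$ for $k=33\sigma$. By Lemma 2.1 there are admissible nodes with $\Lambda(\theta)<1/\varepsilon$. For the powers of two up to $16\sigma$, define

$$X_1:=g_1,\qquad X_{2p}:=\max\{4X_p,\ g_{2p}\}.$$

Thus $X_p$ is the maximum of $(p/r)^2g_r$ over the powers of two $r\le p$. From (5), (16) and the definition of $g_p$ we get

$$\theta_p\ge\max\{a_p,X_p\},\qquad g_{2p}\ge\sqrt{g_p\theta_p}.$$

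By induction, $g_p\ge X_p/16$. Indeed, this inequality implies $g_{2p}\ge\sqrt{g_pX_p}\ge X_p/4$, and hence $g_{2p}\ge X_{2p}/16$. It follows that

$$16X_{2p}\ge\max\big\{4\cdot16X_p,\ \sqrt{a_p\cdot16X_p}\big\}.$$

Since $16X_1\ge w_1$, comparison with (14) gives $16X_\sigma\ge w_\sigma$. Therefore

$$g_{16\sigma}\ge X_{16\sigma}/16\ge16X_\sigma\ge b_\sigma-a_\sigma .$$

The second inequality in (16) now yields $\theta_{32\sigma}>\theta_{16\sigma}+b_\sigma-a_\sigma\ge b_\sigma$. But (5) requires $\theta_{32\sigma}\le b_{\sigma+1}\le b_\sigma$, a contradiction. ∎

### 5.2 The lower estimate

By Theorem 3.1 it suffices to construct a suitable measure. Let $J$ be the locally absolutely continuous solution of

$$J'(s)=\min\{J(s)/2,\ 2n_-(e^s)\},\qquad J(s)=L\quad\text{for } s\le\ln m. \tag{17}$$

The right side is Lipschitz in $J$, so the solution exists on $\mathbf R$ and is unique. Both entries of the minimum are nondecreasing in $s$, so $J$ is convex. Equation (17) is a continuous counterpart of (14), in the following sense.

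**Lemma 5.2** *For each power of two $k\le\sigma$ and every real $s$,*

$$J(s)\ge k(s-y_k),\qquad\text{where } y_k:=1+\ln w_k.$$

Proof. Suppose that $J(s_0)\ge J_0>0$, and that $J'\ge\min\{J/2,p\}$ on $(s_0,\infty)$ for some $p>0$. The solution of the corresponding equation with initial value $J_0$ is convex, and eventually coincides with the line $p(s-y)$, where

$$y=\begin{cases}s_0-J_0/p&\text{if } J_0\ge2p,\\ s_0-2+2\ln(2p/J_0)&\text{if } J_0\le2p.\end{cases} \tag{18}$$

By comparison, $J(s)\ge p(s-y)$ for $s\ge s_0$. Convexity also gives $p(s_0-y)\le J_0$.

For $k=1$ take $p=1$, $s_0=\ln m$ and $J_0=L$. We have $2\ln(2/L)\le3-L$ for $\ln2\le L\le2$. So in both cases of (18), $y\le1+\ln m-L=y_1$. For $s<s_0$ the line lies below $J=L$.

Assume the assertion for $k<\sigma$. Take

$$p=2k,\qquad s_0=\max\{\ln a_k,\ y_k+2\},\qquad \rho:=s_0-y_k\ge2,\qquad J_0=k\rho.$$

This is allowed because $n_-(e^s)\ge k$ for $s>s_0$. If $\rho=2$, then (18) gives $y=y_k+\ln4\le y_{2k}$.

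If $\rho>2$, then $s_0=\ln a_k$. The difference $y-y_k$ equals $\rho/2$ for $\rho\ge4$, and $\rho-2+2\ln(4/\rho)$ for $2<\rho\le4$. In both cases it is at most $(\rho+1)/2$, because $\rho/2-2+2\ln(4/\rho)$ decreases on $[2,4]$ from $\ln4-1<1/2$. Hence

$$y\le1+\ln\sqrt{a_kw_k}\le y_{2k}.$$

For $s<s_0$ the line $2k(s-y)$ lies below $k(s-y_k)$, and so below $J$. This completes the induction. ∎

The next lemma turns $J$ into a measure. The coefficient $1/2$ in (17) is the critical order in the classical minimum modulus theorem for entire functions, and the proof rests on the corresponding identity (20).

**Lemma 5.3** *For every $b>m$ there is a finite positive measure $\mu_1$ on $[m,b]$ such that $\mu_1((0,x))\le2n_-(x)$ for all $x>0$, and*

$$L+\int\ln\Big|1-\frac x\lambda\Big|\,d\mu_1(\lambda)\ \ge\ \frac{x}{8b}\,J(\ln b)\qquad(0<x\le b). \tag{19}$$

Proof. Put

$$K(s):=\frac12\int_0^\infty e^{-\tau/2}J(s-\tau)\,d\tau .$$

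The function $K$ is convex and nondecreasing, and equals $L$ for $s\le\ln m$. Its derivative is an average of earlier values of $J'$, so $K'(s)\le2n_-(e^s)$. From $J'\le J/2$ we have $J(s-\tau)\ge e^{-\tau/2}J(s)$, and hence $K\ge J/2$. Moreover $K'=(J-K)/2$, so almost everywhere

$$K''-K/4=(J'-J/2)/2\le0.$$

Fix $s$, and let $Y(t):=\frac12\big(K(s+t)+K(s-t)\big)$. For $t\ge0$,

$$Y(t)=K(s)\cosh\frac t2+\int_0^t2\sinh\frac{t-\tau}2\,\Big(Y''-\frac Y4\Big)(\tau)\,d\tau\ \le\ K(s)\cosh\frac t2.$$

The even positive kernel $\omega(t):=-\ln(1-e^{-|t|})=\sum_{i\ge1}e^{-i|t|}/i$ satisfies

$$\int_{\mathbf R}\omega(t)\cosh\frac t2\,dt=\sum_{i\ge1}\frac2{i^2-1/4}=4. \tag{20}$$

Consequently

$$\frac14\int_{\mathbf R}\omega(\tau-s)K(\tau)\,d\tau\le K(s). \tag{21}$$

Let $\mu_1$ be the image of the measure $K''(\tau)\,d\tau$ on $[\ln m,\ln b]$ under $\tau\mapsto e^\tau$. The bound on $K'$ gives $\mu_1((0,x))\le2n_-(x)$.

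Since $\ln|1-e^t|=\max\{t,0\}-\omega(t)$, the left side of (19) at $x=e^s\le b$ equals

$$K(s)-\int_{-\infty}^{\ln b}\omega(\tau-s)K''(\tau)\,d\tau.$$

By $K''\le K/4$ and (21), this is at least

$$\frac14\int_{\ln b}^\infty\omega(\tau-s)K(\tau)\,d\tau\ \ge\ \frac{K(\ln b)}4\int_{\ln b}^\infty e^{s-\tau}\,d\tau\ \ge\ \frac x{8b}\,J(\ln b).\qquad ∎$$

*Proof of the lower bound in Theorem 5.1.* Since $N(\varepsilon)\ge1$, we may assume that $\sigma\ge16$. Put

$$q:=\sigma/2,\qquad a:=a_q,\qquad b:=b_q.$$

By (15), $0<w_q<b-a$. Set $D:=\ln\frac{8b}{b-a}$. By (14), $w_{q/8}\le w_q/64$, so Lemma 5.2 gives

$$J(\ln b)\ge\frac q8\ln\frac{64\,b}{e(b-a)}\ge\frac{qD}8. \tag{22}$$

Let $c:=(a+b)/2$, let $\mu_2$ be the arcsine probability measure on $[c,b]$, and put

$$v(x):=-\int\ln|1-x/\lambda|\,d\mu_2(\lambda).$$

On $[c,b]$, this function has the constant value $\int\ln\lambda\,d\mu_2-\ln\frac{b-c}4\le D$. It is convex on $[0,c]$ and vanishes at zero. As $c\ge b/2$, we get $v(x)\le2Dx/b$ on $[0,b]$.

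Take $\mu_1$ from Lemma 5.3 and put $\mu:=\mu_1+\frac q{128}\mu_2$. By (19) and (22),

$$L+\int\ln\Big|1-\frac x\lambda\Big|\,d\mu(\lambda)\ \ge\ \frac{qDx}{64\,b}-\frac q{128}\cdot\frac{2Dx}b=0\qquad(0<x\le b).$$

The integral is nonnegative for $x\le0$ and increasing for $x\ge b$. Hence $\Phi(\mu)\le L$.

Multiply $\mu$ by a constant to obtain a measure $\tilde\mu$ of mass $t:=q/256$. This constant is at most $1/2$, so $\Phi(\tilde\mu)\le L$. We check the constraints (6).

- For $x\le a$, only $\mu_1$ has mass in $(0,x)$, so $\tilde\mu((0,x))\le n_-(x)$.
- For $x>a$, we have $n_-(x)\ge q\ge t$.
- For $x<b$, we have $n_+(x)\ge q\ge t$. There is no mass above $b$.

Thus $\tilde\mu\in\mathcal M_t$ and $U(t)\le L$. By Theorem 3.1, every integer $k\le t$ has $E_k\ge1/\cosh L>\varepsilon$. Therefore $N(\varepsilon)>t=\sigma/512$. ∎

### 5.3 Small eigenvalues with at most quadratic growth

In this case the recursion can be solved. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

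**Corollary 5.1** *Let $0<\varepsilon\le1/2$, and let $p$ be the least of $1,2,4,\dots$ with $p\ge L$. Assume that $p\le n$, that $b_p\ge2a_p$, and that $a_{2k}\le4a_k$ for all powers of two $k$ with $2k\le n$. Then*

$$N(\varepsilon)\asymp\min_{p\le q\le n}\Big(q+L\sqrt{b_q/a_p}\Big).$$

Proof. Note that $L\le p<2L$. The ratios $z_k:=w_k/a_k$ satisfy $z_1=\varepsilon$ and

$$\tfrac14\sqrt{z_k}\le z_{2k}\le\max\{4z_k,\sqrt{z_k}\}.$$

The left inequality gives $16z_k\ge\varepsilon^{1/k}$, so $z_p\ge1/(16e)>1/49$. For $k\le p/8$ we have $\varepsilon^{1/k}<1/16$. The right inequality therefore gives $z_k\le\varepsilon^{1/k}<1$ for $k\le\max\{1,p/4\}$, and then $z_p\le16$.

Using (14), and $a_k\le(k/p)^2a_p$ for $k\ge p$, we conclude that

$$w_k\le16\,(k/p)^2a_p\quad\text{for all }k,\qquad w_k\ge\tfrac1{49}(k/p)^2a_p\quad\text{for }k\ge p. \tag{23}$$

Let $p\le q\le n$. A power of two $k\ge\max\{q,\,7p\sqrt{b_q/a_p}\}$ either exceeds $n$ or satisfies $w_k\ge b_q\ge b_k$. In both cases $\sigma\le k$. Theorem 5.1 then gives the upper estimate.

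Conversely, if $\sigma<p$, then $w_\sigma\ge b_p-a_p\ge a_p$, and (23) gives $\sigma\ge p/4$. So $q:=\max\{\sigma,p\}$ is at most $4\sigma$. It satisfies $b_q\le a_q+w_q\le17(q/p)^2a_p$. Hence

$$q+L\sqrt{b_q/a_p}\le4(1+\sqrt{17})\,\sigma,$$

and Theorem 5.1 gives the lower estimate. ∎

Under these assumptions, about $\ln(1/\varepsilon)$ of the smallest eigenvalues can be left out of the condition number, and treating further small eigenvalues as outliers cannot improve the order.

## 6 Some typical distributions of eigenvalues

**Example 1** (The discrete Laplacian). Let $A$ be the five-point matrix on the unit square with mesh size $h$. Its eigenvalues are

$$4\sin^2\frac{i\pi h}2+4\sin^2\frac{l\pi h}2\qquad(1\le i,l<1/h).$$

The spectrum is symmetric about $4$, and $M-m\to8$ as $h\to0$.

Since $a_{j+1}\le2\pi^2h^2\lceil\sqrt{j+1}\,\rceil^2$, the $j$th term in (11) is at least a constant times $\sqrt j/h$. So only boundedly many $j$ matter. For fixed $j$, the term multiplied by $h$ tends to $\sqrt2\,j/\sqrt{s_{j+1}-2}$, where $s_1\le s_2\le\dots$ are the numbers $i^2+l^2$ with multiplicity. We have $s_{j+1}-2\le j(j+2)\le3j^2$, with equality for $j=1$. Therefore

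$$k^*=\big(\sqrt{2/3}+o(1)\big)\,h^{-1}\qquad(h\to0).$$

This is the order $1/h$ observed numerically in [3].

**Example 2** (Equally spaced eigenvalues). Let $A$ have $n$ equally spaced eigenvalues from $m$ to $M$. Then $\delta_j=j/(n-1)$, and (11) gives $k^*\sim\frac\pi2\sqrt n$ as $n\to\infty$.

Let $\kappa:=M/m$, and suppose that $4\le\kappa\le n$ and $\ln 2\le L\le n/10$. Corollary 5.1 applies, with $a_p\asymp m+ML/n$ and with $b_q\ge M/2$ for $q\le n/2$. It gives

$$N(\varepsilon)\asymp\min\big\{\sqrt\kappa\,L,\ \sqrt{nL}\big\}.$$

The exactly linear phase thus ends after about $\frac\pi2\sqrt n$ steps. The order of the iteration number changes at $L\approx n/\kappa$, that is, after a number of steps of order $n/\sqrt\kappa$.

**Example 3** (Clustering like a power sequence). Let $n=\infty$ and $A=I+B$, where $B$ is compact with eigenvalues $Rj^{-\alpha}$ and $R,\alpha>0$. This is the distribution of [3, Section 5.1]. Here $a_j=1$ and $b_j=1+Rj^{-\alpha}$. Hence

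$$k^*\le\frac{\pi}{2\arcsin\sqrt{1-2^{-\alpha}}}$$

for every $R$. In particular $k^*\le2$ if $\alpha\ge1$.

If $\varepsilon\le 1/2$ and $R\ge(2L)^\alpha$, balancing the two terms in Corollary 5.1 gives

$$N(\varepsilon)\asymp(RL^2)^{1/(\alpha+2)}.$$

**Example 4** (A group of very small eigenvalues). Let $n=\infty$ and $0<\eta\le1/2$. Suppose that

$$a_j=\eta\quad(j\le r),\qquad a_j=1\quad(j>r),\qquad b_j=2\quad(j\ge1).$$

Bounds of this type arise for preconditioned problems with strongly varying coefficients. Let $\varepsilon\le1/2$, and let $r$ be a power of two with $L\le r\le L/\sqrt\eta$. Treating none or all of the small eigenvalues as outliers, as in [4, 13], gives an iteration bound of order

$$\min\big\{L/\sqrt\eta,\ \ r\ln(1/\eta)\big\}. \tag{24}$$

Up to $k=2r$, the recursion (14) involves only the constant value $\eta$. By the calculation leading to (23), $w_{2r}\asymp\eta r^2/L^2$, and the recursion does not stop before $k$ is a constant multiple of $r$. After $k=2r$, each doubling halves $\ln(1/w_k)$ until $w_k\ge1/16$. At most two more doublings are then needed. Theorem 5.1 gives

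$$N(\varepsilon)\asymp r\,\ln\frac{eL}{r\sqrt\eta}.$$

Take $\varepsilon=1/2$ and $r\asymp\eta^{-1/2}/\ln(1/\eta)$, and let $\eta\to0$. Then (24) has the order $r\ln r$, whereas the optimal iteration number has the order $r\ln\ln r$.

## 7 Conclusions

The best CG error estimate valid for all Galerkin discretizations of an operator is given exactly by the convex problem (7). For this curve the transition to superlinear convergence is well defined. The Chebyshev bound is attained up to the step $k^*$ in (11) and is strictly improved afterwards, and the convergence factor of a single step never increases. The recursion (14) gives the order of the iteration number for every $\varepsilon\le1/2$, using only the eigenvalue bounds whose indices are powers of two.

All statements assume exact arithmetic and concern the worst initial vector. The subspaces that realize the lower bounds depend on $k$ and need not be finite element spaces. It remains open for which standard families of meshes the same lower bounds hold.
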